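\documentclass[reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Par}{par}
\DeclareMathOperator{\Real}{Re}
\newcommand{\Sep}{\mathrm{SEP}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Dimension Lower Bounds for Exact Separable-State Reformulations
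of Rank-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Yu, Simnacher, Nguyen, and G\"uhne showed that an equality-constrained
semidefinite program over $n\times n$ density matrices of rank at most $k$ is
equivalent to a linear optimization over separable states of two parties,
each of dimension $nk$. We prove that for $k\le n/2$ this dimension is
optimal up to an absolute constant. There are instances for which every exact
reformulation by separability and semidefinite constraints, with a feasible
region independent of the objective, contains a separability constraint in
which \emph{both} parties have dimension $\Omega(nk)$. No bound on the total
size of the reformulation is assumed. The result holds for real and complex
matrices, and it extends to multiparty separability and to semialgebraic
families of semidefinite programs, which need $\Omega(nk)$ real parameters.
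For mixed-unitary channels in dimension $d$, the optimal local dimension is
$\Theta(d^2)$. Finally, we show that these channels have an exact
semidefinite description if and only if $d\le2$. In particular, no finite
level of any semidefinite hierarchy characterizes the mixed-unitary qutrit
channels.
\end{abstract}

\maketitle

\section{Introduction}

A nonconvex problem can often be understood by moving all of its difficulty
into one convex cone. Every test for membership in the cone then becomes a
bound for the problem. Once such a reformulation is known, one would like to
know whether a simpler cone would have served equally well.

For semidefinite programs (SDPs) with a rank constraint, a reformulation was
found by Yu, Simnacher, Nguyen, and G\"uhne \cite{YSNG}. They purify an
$n\times n$ density matrix of rank at most $k$ and take two copies of the
purification. The problem becomes a linear optimization over an affine
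section of the separable states on $\dC^{nk}\otimes\dC^{nk}$. Their SDP
hierarchy and their characterization of mixed-unitary channels both start
from this step.

The second party does not enter the objective. Its task is to enforce the
constraints on each member of a pure-state decomposition. One may therefore
hope to compress it, perhaps at the price of a much larger first party. This
would be valuable, because a symmetric-extension test needs to extend only
one party \cite{DPS}, and so its size grows slowly with the level when that
party is small. Similarly, the symmetry reduction of Ref.~\cite{YSNG} removes
$k$ from the size of the two-party relaxation, and one may ask whether $k$ can
be removed from the exact reformulation as well.

The known limitations of conic reformulations do not decide these questions.
Scheiderer constructed convex semialgebraic sets with no semidefinite
description \cite{Scheiderer}. Fawzi showed that the separable states are
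such a set beyond dimension $2\times3$ \cite{Fawzi}, and Bodirsky, Kummer,
and Thom treated the copositive cone \cite{BKT}. In our setting, such
statements exclude only a second party of dimension one. The bounds of
Averkov \cite{Averkov} and Saunderson \cite{Saunderson} apply to products of
cones with short chains of faces, and give nothing once large semidefinite
blocks are admitted. References~\cite{HNW,GHR} bound the size of SDPs that
approximate the separable states. Netzer showed that compressing one party to
a fixed dimension cannot reveal all entanglement \cite{Netzer}, which
concerns one particular way of using a smaller cone.

In this paper, we prove that for $k\le n/2$ the smaller party must have
dimension $\Omega(nk)$ in the worst case. The other party may be arbitrarily
large, and any finite number of separability and semidefinite constraints may
be used. The bound is unconditional. It concerns exact reformulations whose
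feasible region does not depend on the objective, as in Ref.~\cite{YSNG}.

The proof builds on Scheiderer's local obstruction, in the elementary form
given to it by Fawzi, and on the factorization principle of Gouveia, Parrilo,
and Thomas \cite{GPT}. We apply the obstruction along the sets on which the
state of the small party is constant. The main difficulty is to reach the
order $nk$, since only $O(n^2)$ linear functions are available on a feasible
region of dimension up to $2nk$. We use indefinite quadratic forms to spread
each of three variables over $\Omega(nk)$ matrix entries, in such a way that
the variables can still be multiplied.

We then turn to mixed-unitary channels. They coincide with the unital
channels for qubits, but not in higher dimensions \cite{LS,MW}, and
recognizing them is NP-hard as the dimension grows \cite{LW}. These facts
leave open whether a finite SDP describes them in a given dimension. We show
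that none does for any $d\ge3$, and that the local dimension $d^2$ used in
Ref.~\cite{YSNG} has the optimal order.

Section~\ref{sec:main} states the lower bound and presents the obstruction
and the hard instance. Section~\ref{sec:examples} contains the applications,
and Sec.~\ref{sec:general} treats other kinds of reformulation. The longer
proofs are given in the appendices.

\section{Rank-constrained SDP and the size of the second party}
\label{sec:main}

Let $\dF=\dR$ or $\dC$. The problem studied in Ref.~\cite{YSNG} is to
maximize $\Tr(X\rho)$ over
\begin{equation}
\begin{aligned}
\cF=\big\{\rho\in\dF^{n\times n}\;\big|\;&\Lambda(\rho)=Y,\ \Tr\rho=1,\\
&\rho\ge0,\ \rank\rho\le k\big\},
\end{aligned}
\label{eq:F}
\end{equation}
where $\Lambda$ is linear. We call $\cF$ an \emph{$(n,k)$ instance}. Knowing
the optimal value for every $X$ amounts to knowing $\conv(\cF)$. Throughout,
$\norm{\cdot}$ is the Euclidean or Frobenius norm.

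\subsection{Exact reformulations}

A set $S$ is a \emph{shadow} of a convex cone $C$ if
\begin{equation}
S=\pi(C\cap H)
\label{eq:shadow}
\end{equation}
for an affine subspace $H$ and an affine map $\pi$. An \emph{exact
reformulation} of $\cF$ over $C$ is a representation of $\conv(\cF)$ as a
shadow of $C$. When $C\cap H$ is compact, this says precisely that maximizing
$\Tr[X\pi(\Phi)]$ over $\Phi\in C\cap H$ gives the correct value for every
$X$. A shadow of a cone of positive semidefinite matrices is a
\emph{spectrahedral shadow}.

Write $\Sep(a,b)$ for the cone of separable operators on
$\dC^a\otimes\dC^b$. Let $b(n,k)$ be the least $b\ge1$ such that every
$(n,k)$ instance has an exact reformulation over a finite product of cones
$\Sep(a_i,b_i)$ with all $b_i\le b$. The number of factors and the dimensions
$a_i$ are unrestricted and may depend on the instance. Factors with $b_i=1$
are ordinary semidefinite constraints.

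\begin{theorem}\label{thm:main}
For $\dF=\dR$ or $\dC$ and $1\le k\le n/2$,
\begin{equation}
10^{-6}\,nk\le b(n,k)\le nk.
\end{equation}
If $k=o(n)$, then $b(n,k)\ge[1/96-o(1)]\,nk$.
\end{theorem}

The upper bound is given by Theorems~1 and~3 of Ref.~\cite{YSNG}. For the
lower bound we use only one feature of separability: once the pure state of
one party is fixed, what remains is a semidefinite constraint.

To express this, call $C$ an \emph{$r$-parameter cone} if it consists of all
finite sums of elements
\begin{equation}
T_\theta(G)\quad\text{with}\quad\theta\in\Theta,\ G\ge0,\ L_\theta(G)=0.
\label{eq:parcone}
\end{equation}
Here $\Theta$ is a nonempty semialgebraic set of dimension at most $r$, the
matrix $G$ is real symmetric of some fixed size, and $T_\theta,L_\theta$ are
linear maps whose coefficients are semialgebraic functions of $\theta$.
Hermitian matrices $G$ are covered by their usual real embedding.

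Taking $\Theta$ to be the rank-one projectors on $\dC^b$ and
$T_\theta(G)=G\otimes\theta$ shows that $\Sep(a,b)$ is a $2(b-1)$-parameter
cone for every $a$. A finite product of $r$-parameter cones is again an
$r$-parameter cone, since one can take the disjoint union of the parameter
sets.

Let $\Par(S)$ be the least $r$ such that $S$ is a shadow of an $r$-parameter
cone. This number does not increase under affine sections or affine images,
and it vanishes for spectrahedral shadows.

\begin{theorem}\label{thm:par}
For $\dF=\dR$ or $\dC$ and integers $1\le\kappa\le k\le n$, there is an
$(n,k)$ instance with
\begin{equation}
\Par(\conv\cF)\ge\frac{\kappa\,(n-k-172\kappa)}{48}.
\label{eq:parbound}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:par}. To deduce Theorem~\ref{thm:main},
note that $b(n,k)\ge1+\Par(\conv\cF)/2$. The choice $\kappa=k$ gives the
asymptotic statement. If $k\le n/2$ and $n-k\ge688$, then
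$\kappa=\lceil k/688\rceil$ satisfies $172\kappa\le(n-k)/2$, and hence
\begin{equation}
\Par(\conv\cF)\ge\frac{\kappa(n-k)}{96}\ge\frac{nk}{132096}.
\label{eq:order}
\end{equation}
If $k\le n/2$ and $n-k<688$, then $nk<10^6$ and there is nothing to prove.

\subsection{An obstruction to few parameters}

The following lemma attaches finitely many fields of subspaces to an
$r$-parameter description. They are the directions in which the parameters do
not change. If three coordinates can be varied freely within each field, then
the description can certify only sums of squares in those coordinates. See
Appendix~\ref{app:obstruction} for the proof.

\begin{lemma}\label{lem:obstruction}
Let $\Par(S)\le r$, and let $\gamma:O\to S$ be a semialgebraic map on a
nonempty open semialgebraic set $O\subset\dR^N$. There are a nonempty open
semialgebraic set $O'\subset O$ and subspaces
$W_1(x),\dots,W_J(x)\subset\dR^N$ of codimension at most $r$, depending
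semialgebraically on $x\in O'$, with the following property.

Let $M\subset O'$ be a nonempty relatively open part of a translate of a
linear subspace $D$. Let $S'\supset\gamma(M)$ be an affine section of $S$,
and let $\varphi:D\to\dR^3$ be linear. Then the following two conditions
cannot both hold.

\emph{(i)} For every $x_0\in M$ there are a polynomial $h$ on $\dR^3$ that is
not a sum of squares, and a bounded family of affine functions $\ell_t$,
nonnegative on $S'$ and defined for small $t>0$, such that
\begin{equation}
\lim_{t\to0}t^{-4}\ell_t\big(\gamma(x_0+tz)\big)=h(\varphi(z))
\label{eq:limit}
\end{equation}
locally uniformly in $z\in D$.

\emph{(ii)} For all $x\in M$ and all $j$, $\varphi(W_j(x)\cap D)=\dR^3$.
\end{lemma}

Our choices of $h$ come from the Choi--Lam polynomial
\begin{equation}
\chi(y)=1+y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2-4y_1y_2y_3.
\end{equation}
It is nonnegative by the inequality of arithmetic and geometric means, and it
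is not a sum of squares of polynomials \cite{CL}.

\subsection{A hard instance}\label{ssec:instance}

Put $\eta_p=\diag(I_p,-I_p)$. Let $q$ be a positive multiple of $k$, and
abbreviate $\eta=\eta_k$ and $\zeta=\eta_q$. On real $2k\times2q$ matrices,
consider the symmetric bilinear form
\begin{equation}
\beta(B,B')=\Tr(B^T\eta B'\zeta).
\end{equation}
For a triple $x=(B_1,B_2,B_3)$ of such matrices, define
\begin{equation}
\begin{gathered}
\mu_1=\beta(B_2,B_3),\qquad\mu_2=\beta(B_3,B_1),\\
\mu_3=\beta(B_1,B_2).
\end{gathered}
\label{eq:mu}
\end{equation}
Form a matrix $Z(x)$ with $k$ rows by placing side by side, for $i=1,2,3$,
\begin{itemize}
\item the upper and the lower half of $B_i$,
\item the transposes of the $2q/k$ blocks obtained by cutting $B_i$ into
groups of $k$ columns,
\item the matrix $\mu_iI_k$.
\end{itemize}
Each $i$ contributes $4q+4q+k$ columns. Let $\cF_{k,q}$ be the set of
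matrices
\begin{equation}
\rho(x,s)=\frac{K^TK}{k+1},\qquad
K=\begin{bmatrix}I_k&Z(x)&se_1\end{bmatrix},
\label{eq:rho}
\end{equation}
where $s$ is real and $\norm{Z(x)}^2+s^2=1$.

This is a $(24q+4k+1,k)$ instance over either field. Indeed, require the
first $k$ rows of $(k+1)\rho$ to be real and to have the pattern of $K$, with
the $\mu_i$ still free. These are affine conditions. Because of the block
$I_k$, the rank bound forces the Schur complement to vanish, so that
$(k+1)\rho=K^TK$. Each $B_i^T\eta B_l$ is then a difference of two blocks of
$(k+1)\rho$, which makes Eq.~\eqref{eq:mu} linear in $\rho$. The remaining
equation is $\Tr\rho=1$.

By construction, all entries of
\begin{equation}
\begin{gathered}
B_i,\quad\mu_i,\quad\mu_i\mu_l,\quad\mu_iB_l,\\
B_i^TB_i,\quad B_i^T\eta B_l,\quad B_iB_i^T
\end{gathered}
\label{eq:affine}
\end{equation}
are affine functions of $\rho\in\cF_{k,q}$. For the last one, add the Gram
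matrices of the transposed blocks.

The forms are chosen indefinite so that they have rank one on large
subspaces. A \emph{frame} in $\dR^{2p}$ is a pair $(\cU_0,u)$, where $\cU_0$
is a $(p-1)$-dimensional subspace on which $\eta_p$ vanishes, $u$ is
$\eta_p$-orthogonal to $\cU_0$, and $u^T\eta_pu=1$. Then
\begin{equation}
z^T\eta_pz'=(u^T\eta_pz)(u^T\eta_pz')
\quad\text{for }z,z'\in\cU_0+\dR u.
\label{eq:rankone}
\end{equation}
The \emph{standard frame} has $u=e_1$ and
$\cU_0=\spn\{e_i+e_{p+i}\mid2\le i\le p\}$. The group
$\mathcal G_p=\SO(p)\times\SO(p)$ maps frames to frames.

The next lemma says that $r$ linear measurements reveal only about $r/p$
components along the distinguished vector of a generic frame. The other
components are masked by $\cU_0$. Its proof, in Appendix~\ref{app:masking},
is a submodularity argument of the kind familiar from secret sharing
\cite{KGH}.

\begin{lemma}\label{lem:masking}
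Let $(\cU_0,u)$ be the standard frame in $\dR^{2p}$, let $\cN$ be a
finite-dimensional real vector space, and let $W\subset\dR^{2p}\otimes\cN$ be
a subspace of codimension at most $r$. For all $g$ in an open dense subset of
$\mathcal G_p$, the subspace
\begin{equation}
\big\{w\in\cN\;\big|\;gu\otimes w\in W+g\,\cU_0\otimes\cN\big\}
\label{eq:masked}
\end{equation}
has codimension at most $2\lfloor r/p\rfloor$ in $\cN$.
\end{lemma}

We use this lemma once for the columns and once for the rows of each $B_i$.
The two steps divide the number of revealed components by about $k$ and by
about $q$, which is the origin of the product $nk$.

\section{Examples}\label{sec:examples}

Let $\cM_d$ be the set of Choi states of mixed-unitary channels on $\dC^d$.
It is the convex hull of the matrices
\begin{equation}
J(U)=\frac1d\operatorname{vec}(U)\operatorname{vec}(U)^\dagger
\end{equation}
with $U$ unitary. Every Hermitian quadratic form in the entries of $U$ is a
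linear function of $J(U)$. In particular, the unitaries satisfying given
homogeneous linear equations $\lambda_i(U)=0$ generate an affine section of
$\cM_d$, namely the zero set of the nonnegative linear function
$\sum_i\abs{\lambda_i(U)}^2$.

\subsection{Mixed-unitary channels in large dimension}

Reference~\cite{YSNG} writes $\cM_d$ as a shadow of $\Sep(d^2,d^2)$. This has
the optimal order.

\begin{corollary}\label{cor:mu}
As $d\to\infty$, $\Par(\cM_d)=\Omega(d^2)$. Hence the least $b$ for which
$\cM_d$ is a shadow of a finite product of cones $\Sep(a_i,b_i)$ with all
$b_i\le b$ is $\Theta(d^2)$.
\end{corollary}

\begin{proof}
Let $\cF$ be a complex $(n,k)$ instance with $3n+k+1\le d$. Write its affine
constraints, including the normalization, as $\Tr(M_i\rho)=m_i$. Consider the
unitaries whose first $2n+1$ columns, apart from rows of zeros, are
\begin{equation}
\begin{bmatrix}
\omega&0&0\\
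0&K/2&K/2\\
0&\omega I_n/2&-R/2\\
0&E_1&0\\
0&0&E_2
\end{bmatrix},
\qquad\Tr(M_iR)=\omega m_i.
\end{equation}
Here $K$ is $k\times n$, and $R,E_1,E_2$ are $n\times n$. These are
homogeneous linear conditions on the unitary. Orthonormality of the columns
gives $\abs\omega=1$ and $\bar\omega R=K^\dagger K$, so $\bar\omega R\in\cF$.

Conversely, let $\rho=K^\dagger K\in\cF$, and take $\omega=1$ and $R=\rho$.
Both $(\rho+I_n)/4$ and $(\rho+\rho^2)/4$ are at most $I_n$. Thus $E_1$ and
$E_2$ can be chosen to make the columns orthonormal, and these columns extend
to a unitary.

Since $\bar\omega R$ is linear in $J(U)$, the set $\conv(\cF)$ is an affine
image of an affine section of $\cM_d$. Now apply Eq.~\eqref{eq:order} with
$n=\lfloor d/4\rfloor$ and $k=\lfloor n/2\rfloor$.
\end{proof}

\subsection{Mixed-unitary channels in small dimension}

Corollary~\ref{cor:mu} gives no information for small $d$. A direct
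construction locates the threshold for semidefinite descriptions.

\begin{theorem}\label{thm:qutrit}
The set $\cM_d$ is a spectrahedral shadow if and only if $d\le2$.
\end{theorem}

The proof, in Appendix~\ref{app:qutrit}, uses explicit witnesses for $d=3$.
Define
\begin{equation}
\begin{gathered}
\alpha(U)=\tfrac12(U_{32}-U_{23}),\qquad s_{il}(U)=U_{il}+U_{li},\\
Q(U)=\tfrac12(U+U^T)-\tfrac13\Tr(U)I_3,
\end{gathered}
\end{equation}
and, for $\varepsilon,t>0$,
\begin{equation}
\begin{aligned}
f_t(U)={}&(1+\varepsilon)t^4+\sum_{i<l}\abs{s_{il}}^2\\
&-4t\Real(\bar\alpha s_{23})+\varepsilon\norm{Q}^2.
\end{aligned}
\label{eq:witness}
\end{equation}
For fixed $\varepsilon$ and small $t$, this function is nonnegative on all
unitaries. On real rotations through angles of order $t$, it reproduces a
small perturbation of $\chi$.

Consequently, no finite level of the hierarchy of Ref.~\cite{YSNG} describes
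the mixed-unitary qutrit channels exactly. This remains true after adding
partial-transpose conditions or any other finite set of semidefinite
constraints.

\subsection{Real pure states with four constraints}

For $k=1$, the transposed blocks of $Z(x)$ merely repeat entries that are
already present, and they can be deleted. Over $\dR$, the resulting instance
has size $n=12q+5$. Besides the normalization it has only four constraints:
$\rho_{11}=1/2$ and the three equations~\eqref{eq:mu}. By
Eq.~\eqref{eq:core} below, it satisfies
\begin{equation}
\Par(\conv\cF)\ge(n-77)/24.
\end{equation}
Bounded quadratic programs with a fixed number of constraints can be solved,
to tolerance $\delta$ in feasibility and value, in time polynomial in the
input size and $\log(1/\delta)$ \cite{Barvinok,Bienstock}. A large second
party can therefore be necessary even for computationally tractable
instances.

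\section{More general reformulations}\label{sec:general}

Theorem~\ref{thm:par} applies to every cone of the form~\eqref{eq:parcone}.
We record three further cases. In each of them, $k\le n/2$, $n$ is
sufficiently large, and the instance is the one in Eq.~\eqref{eq:order}.

First, one might replace the second party by several small ones. The fully
separable cone on $\dC^a\otimes\dC^{b_1}\otimes\dots\otimes\dC^{b_m}$ has
$2\sum_i(b_i-1)$ parameters. An exact reformulation over it thus requires
$\sum_i(b_i-1)=\Omega(nk)$. For example, one unrestricted party has to be
accompanied by $\Omega(nk)$ mutually separable qubits.

Second, one might allow limited entanglement. The cone of operators on
$\dC^a\otimes\dC^b$ with Schmidt number at most $s\le b$ is generated by the
positive semidefinite operators supported on $\dC^a\otimes E$, where $E$
ranges over the $s$-dimensional subspaces of $\dC^b$. It has $2s(b-s)$
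parameters, so $s(b-s)=\Omega(nk)$ is necessary.

Third, one might search over some real parameters and solve an SDP for each
value. The obvious method searches over the $k$-dimensional subspaces that
may support $\rho$. It uses the cones of positive semidefinite matrices with
that support and $\Lambda(\rho)=\Tr(\rho)Y$, and it shows that
$\Par(\conv\cF)\le2k(n-k)$ for every instance. By Eq.~\eqref{eq:order}, no
semialgebraic family of SDPs with objective-independent constraints improves
the worst-case number of parameters by more than a constant factor, if the
convex hull of its projected feasible regions is to equal $\conv(\cF)$.

\section{Conclusion}

For $k\le n/2$, the local dimension $nk$ in the exact reformulation of Yu
\emph{et al.} can be reduced by at most a constant factor in the worst case,
even if only one of the two parties is to be made small. The same holds for
their description of mixed-unitary channels, which have no semidefinite
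description from dimension three on.

Several questions remain. Our constants have not been optimized, and the
asymptotic value of $b(n,k)/(nk)$ is not determined even for $k=1$. For
$k>n/2$ and large $n-k$, Theorem~\ref{thm:par} gives $\Omega((n-k)^2)$
parameters, against the upper bound $2k(n-k)$. Finally, all bounds proved
here concern exact descriptions. It would be useful to know how the dimension
of the second party can be traded against a prescribed error.

\appendix

\section{Proof of Lemma~\ref{lem:obstruction}}\label{app:obstruction}

We use two standard facts from real algebraic geometry \cite{BCR,vdD}. A
semialgebraic family of nonempty sets has a semialgebraic selection, and a
semialgebraic map on an open set is analytic on a dense open semialgebraic
subset. We also need two elementary observations.

\emph{Observation (A).} Let $C$ be a convex cone, $H$ an affine subspace
meeting it, and $C_1$ the smallest face of $C$ containing $C\cap H$. Every
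affine function that is nonnegative on $C\cap H$ agrees there with
$\lambda+c$, where $\lambda$ is linear and nonnegative on $C_1$, and $c\ge0$.

Indeed, $H$ meets the relative interior of $C_1$
\cite[Theorem~18.2]{Rockafellar}, so this is conic duality under Slater's
condition in $\spn C_1$. Closedness of $C$ is not needed. Now let $C$ be the
positive semidefinite cone and let $H$ be linear. Then $C_1$ consists of the
positive semidefinite matrices supported on a subspace. Hence a linear
function that is nonnegative on $C\cap H$ agrees there with
$G\mapsto\Tr(PG)$ for some $P\ge0$.

\emph{Observation (B).} Fix a finite-dimensional space of analytic functions
on a neighborhood of a closed ball centered at $0$. Let $g_t$ belong to this
space, where $t$ runs through a sequence of positive numbers tending to zero.
Suppose that the $g_t$ are uniformly bounded on the ball, and that
$t^{-m}g_t(tz)$ is uniformly bounded for $\norm z\le1$, where $m$ is a
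positive integer. Then a subsequence of $t^{-m}g_t(tz)$ converges locally
uniformly to a polynomial.

To see this, note that the derivatives of order $m+1$ are uniformly bounded,
by the equivalence of norms. On bounded sets, $t^{-m}g_t(tz)$ therefore
differs by $O(t)$ from its Taylor polynomial of degree $m$. These polynomials
are uniformly bounded on the unit ball, so a subsequence converges.

\emph{Construction of the subspaces.} Write $S=\pi(C\cap H)$ with $C$ as in
Eq.~\eqref{eq:parcone}. By Carath\'eodory's theorem, a fixed number $J\ge1$
of summands suffices for every element of $C$. Semialgebraic selection gives
parameters $\theta_j(x)\in\Theta$ and square matrices $R_j(x)$ such that,
with $G_j=R_jR_j^T$ and $\Phi_j=T_{\theta_j}(G_j)$,
\begin{equation}
L_{\theta_j}(G_j)=0,\quad\sum_j\Phi_j\in H,\quad
\pi\Big(\sum_j\Phi_j\Big)=\gamma
\end{equation}
on $O$. Choose $O'$ on which all $\theta_j$, $R_j$, and $\Phi_j$ are
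analytic, and set
\begin{equation}
W_j(x)=\ker\mathrm d\theta_j(x).
\end{equation}
These subspaces depend semialgebraically on $x$. Their codimension is at most
$r$, because the image of $\theta_j$ has dimension at most $r$.

Suppose now that (i) and (ii) both hold. Choose $x_0\in M$ near which every
restriction $\theta_j|_M$ has constant rank; such points form a dense open
subset of $M$. Take $h$ and $\ell_t$ from (i). We show that $h$ is a sum of
squares, which is a contradiction.

\emph{Splitting the limit.} Write $S'=S\cap H'$ with $H'$ affine, and put
$H_1=H\cap\pi^{-1}(H')$. Let $C_1$ be the smallest face of $C$ containing
$C\cap H_1$. By Observation (A),
\begin{equation}
\ell_t\circ\pi=\lambda_t+c_t\quad\text{on }C\cap H_1,
\end{equation}
with $\lambda_t\ge0$ on $C_1$ and $c_t\ge0$. For $x\in M$, the sum
$\sum_j\Phi_j(x)$ lies in $C\cap H_1$. As $C_1$ is a face, each $\Phi_j(x)$
lies in $C_1$. Thus, on $M$,
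\begin{equation}
\ell_t\circ\gamma=c_t+\sum_jF_{j,t},\qquad
F_{j,t}=\lambda_t\circ\Phi_j\ge0.
\end{equation}
The functions $F_{j,t}$ lie in the span of the coordinates of $\Phi_j$, and
they are bounded above by $\ell_t\circ\gamma$. So Observation (B) applies
with $m=4$ on a small ball around $x_0$ in $M$. Along a common subsequence,
$t^{-4}c_t\to c_0\ge0$ and
\begin{equation}
t^{-4}F_{j,t}(x_0+tz)\longrightarrow p_j(z)
\label{eq:pj}
\end{equation}
locally uniformly on $D$. Here the $p_j$ are nonnegative polynomials with
$h\circ\varphi=c_0+\sum_jp_j$.

Each $p_j$ is bounded, and hence constant, on every translate of
$\ker\varphi$. Since $\varphi$ is onto, there are polynomials $h_j$ with
\begin{equation}
p_j=h_j\circ\varphi,\qquad h=c_0+\sum_jh_j.
\label{eq:hj}
\end{equation}

\emph{Each summand is a sum of squares.} Fix $j$, and put
$\theta=\theta_j(x_0)$ and $D_j=W_j(x_0)\cap D$. By the constant rank
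theorem, there is an analytic map $\psi$ from a neighborhood of $0$ in $D_j$
to $M$ such that
\begin{equation}
\theta_j(\psi(z))=\theta,\qquad\psi(z)=x_0+z+O(\norm z^2).
\end{equation}
Consider the linear space
\begin{equation}
E=\{G\mid L_\theta(G)=0,\ T_\theta(G)\in\spn C_1\}.
\end{equation}
Because $C_1$ is a face, $C\cap\spn C_1=C_1$. Hence $\lambda_t\circ T_\theta$
is nonnegative on the positive semidefinite matrices in $E$. By Observation
(A), it equals $\Tr(P_t\,\cdot\,)$ on them, for some $P_t\ge0$. All matrices
$G_j(\psi(z))$ belong to $E$, so
\begin{equation}
F_{j,t}(\psi(z))=\big\lVert P_t^{1/2}R_j(\psi(z))\big\rVert^2.
\label{eq:squares}
\end{equation}

The convergence in Eq.~\eqref{eq:pj} is locally uniform. Therefore
$t^{-4}F_{j,t}(\psi(tz))\to p_j(z)$ locally uniformly on $D_j$. The finitely
many entries of $P_t^{1/2}(R_j\circ\psi)$ lie in a fixed finite-dimensional
space of analytic functions. By Eq.~\eqref{eq:squares}, they satisfy the
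bounds of Observation (B) with $m=2$. Passing to a further subsequence, we
find that $p_j|_{D_j}$ is a sum of squares of polynomials.

By (ii), $\varphi|_{D_j}$ has a linear right inverse. Composing with it shows
that $h_j$ is a sum of squares. By Eq.~\eqref{eq:hj}, so is $h$. \qed

\section{Proof of Lemma~\ref{lem:masking}}\label{app:masking}

For a subspace $E\subset\dR^{2p}$, let $\nu_g(E)$ be the dimension of the
image of $gE\otimes\cN$ in $(\dR^{2p}\otimes\cN)/W$. Let $\nu(E)$ be its
maximum over $g\in\mathcal G_p$. The group is connected, and $\nu_g(E)$ is
the rank of a matrix that is analytic in $g$. Hence the maximum is attained
on an open dense set.

The function $\nu$ is monotone, invariant under $\mathcal G_p$, and at most
$r$. Moreover, for $E\subset E'$ and every vector $z$,
\begin{equation}
\nu(E'+\dR z)-\nu(E')\le\nu(E+\dR z)-\nu(E).
\label{eq:submod}
\end{equation}
This holds for each $\nu_g$ by linear algebra, and one $g$ attains all four
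maxima.

Put $z^\pm=e_1\pm e_{p+1}$. Fix a sign, and consider the $p$ vectors
\begin{equation}
z^\pm,\quad e_2+e_{p+2},\quad\dots,\quad e_p+e_{2p}.
\end{equation}
Every permutation of the lines they span is induced by an element of
$\mathcal G_p$. For the plus sign, use $\diag(P,P)$ with $P$ a signed
permutation matrix of determinant one. For the minus sign, conjugate this
element by the reflection that reverses $e_{p+1}$.

Therefore the value of $\nu$ on the span of $m$ of these vectors depends only
on $m$; call it $\nu_m$. By Eq.~\eqref{eq:submod}, the increments
$\nu_m-\nu_{m-1}$ are nonincreasing integers. Their sum is at most $r$, so
the last one is at most $\lfloor r/p\rfloor$. For both signs, this means that
\begin{equation}
\nu(\cU_0+\dR z^\pm)-\nu(\cU_0)\le\lfloor r/p\rfloor.
\end{equation}
Since $u=(z^++z^-)/2$, monotonicity and Eq.~\eqref{eq:submod} give
\begin{equation}
\nu(\cU_0+\dR u)-\nu(\cU_0)\le2\lfloor r/p\rfloor.
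\label{eq:increment}
\end{equation}
The codimension of the space in Eq.~\eqref{eq:masked} is
$\nu_g(\cU_0+\dR u)-\nu_g(\cU_0)$. On an open dense set of $g$, this equals
the left-hand side of Eq.~\eqref{eq:increment}. \qed

\section{Proof of Theorem~\ref{thm:par}}\label{app:par}

We first prove that the instance of Sec.~\ref{ssec:instance} satisfies
\begin{equation}
\Par(\conv\cF_{k,q})\ge\frac{k(q-6k)}{2}.
\label{eq:core}
\end{equation}
Suppose that $S=\conv(\cF_{k,q})$ is a shadow of an $r$-parameter cone with
\begin{equation}
2r/k+6k<q.
\label{eq:assume}
\end{equation}
Apply Lemma~\ref{lem:obstruction} to
$\gamma(x)=\rho\big(x,\sqrt{1-\norm{Z(x)}^2}\big)$ on
$O=\{x\mid\norm{Z(x)}<1\}$. This gives $O'$ and the subspaces $W_j(x)$. We
construct data satisfying both (i) and (ii).

\emph{The subspaces $D(x)$.} Take frames $(\cU_0,u)$ in $\dR^{2k}$ and
$(\cV_0,v)$ in $\dR^{2q}$. Put $\cU=\cU_0+\dR u$ and $\cV=\cV_0+\dR v$. For a
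triple $\Delta=(\Delta_1,\Delta_2,\Delta_3)$ of $2k\times2q$ matrices, define
\begin{equation}
w_i=\Delta_i^T\eta u,\qquad\varphi_i(\Delta)=v^T\zeta w_i.
\end{equation}
For $x=(B_1,B_2,B_3)$, let $D(x)$ be the space of all $\Delta$ such that, for
all $i$ and $l$,
\begin{itemize}
\item[(a)] the columns of $\Delta_i$ lie in $\cU$,
\item[(b)] $\Delta_i\zeta B_l^T\eta$ vanishes on $\cU_0$,
\item[(c)] $w_i\in\cV$.
\end{itemize}
Condition (a) implies that $\Delta_l^T\eta$ vanishes on $\cU_0$. Consequently,
\begin{equation}
D(x+\Delta)=D(x)\quad\text{for all }\Delta\in D(x).
\label{eq:flat}
\end{equation}

Let $u_1,\dots,u_{k-1}$ be a basis of $\cU_0$. Under (a), we can write
$\Delta_i=uw_i^T+\sum_mu_mz_{im}^T$. Since $u,u_1,\dots,u_{k-1}$ are linearly
independent, (b) gives $z_{im}^T\zeta B_l^T\eta u_m=0$. Hence (a) and (b)
imply
\begin{equation}
\Delta_i^T\eta\Delta_l=w_iw_l^T,\qquad
\beta(B_l,\Delta_i)=w_i^T\zeta B_l^T\eta u.
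\label{eq:products}
\end{equation}
If (c) holds as well, Eq.~\eqref{eq:rankone} gives
$\beta(\Delta_i,\Delta_l)=\varphi_i\varphi_l$. Expanding Eq.~\eqref{eq:mu},
we obtain, for $\Delta\in D(x)$,
\begin{equation}
\begin{aligned}
\varphi_2\varphi_3={}&\mu_1(x+\Delta)-\mu_1(x)\\
&-w_3^T\zeta B_2^T\eta u-w_2^T\zeta B_3^T\eta u,
\end{aligned}
\label{eq:gate}
\end{equation}
together with its two cyclic permutations.

\emph{Condition (i) holds for all frames.} Fix $x\in O'$, and write the
points of $\cF_{k,q}$ as $\rho(x+\Delta,s)$. Let $\Pi_\cU^\perp$ and
$\Pi_\cV^\perp$ be the projectors onto the Euclidean orthogonal complements
of $\cU$ and $\cV$. By the list~\eqref{eq:affine}, the function
\begin{equation}
\sum_i\norm{\Pi_\cU^\perp\Delta_i}^2
+\sum_{i,l,m}\norm{\Delta_i\zeta B_l^T\eta u_m}^2
\end{equation}
is affine in $\rho$; recall that the $B_l$ are now constants. It is
nonnegative, and it vanishes exactly when (a) and (b) hold.

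On this zero set, the entries of $w_iw_l^T$ are affine in $\rho$, by
Eqs.~\eqref{eq:affine} and~\eqref{eq:products}. So is the nonnegative
function $\sum_i\norm{\Pi_\cV^\perp w_i}^2$, which vanishes exactly when (c)
holds. Intersecting $S$ successively with the zero sets of these two affine
functions shows that
\begin{equation}
S'=\conv\{\rho(x+\Delta,s)\in\cF_{k,q}\mid\Delta\in D(x)\}
\end{equation}
is an affine section of $S$.

On the points generating $S'$, every polynomial of degree at most two in the
$\mu_i$ and the entries of the $w_i$ is affine in $\rho$. This again follows
from Eqs.~\eqref{eq:affine} and~\eqref{eq:products}. Now let
$x_0\in x+D(x)$, and put $y=\varphi(x+\Delta-x_0)$. By Eq.~\eqref{eq:gate},
each $y_i$ and each $y_iy_l$ with $i\ne l$ is affine in $(\mu,w)$. Therefore
\begin{equation}
t^4\chi(y/t)=t^4+\sum_{i<l}(y_iy_l)^2-4t\,y_1(y_2y_3)
\end{equation}
agrees on these points with an affine function $\ell_t(\rho)$, whose
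coefficients can be chosen polynomial in $t$. This function is nonnegative on
the generating points, and hence on $S'$. Equation~\eqref{eq:limit} holds
with $h=\chi$. Thus (i) holds for every nonempty relatively open subset $M$
of $(x+D(x))\cap O'$.

\emph{Choosing the frames at one point.} Call a pair of frames \emph{good} at
$x\in O'$ if $\varphi(W_j(x)\cap D(x))=\dR^3$ for all $j$. Fix countable
dense subsets of $\mathcal G_k$ and $\mathcal G_q$, and consider only the
images of the standard frames under their elements. We claim that at every
$x\in O'$ one of these countably many pairs is good.

The space
\begin{equation}
\cN=\{z\in\dR^{2q}\mid B_l\zeta z=0\text{ for }l=1,2,3\}
\end{equation}
has codimension at most $6k$. Identify $\dR^{2k}\otimes\cN$ with the matrices
whose rows lie in $\cN$. They satisfy (b) for every frame. Let $W_{ij}$
consist of those matrices in $\dR^{2k}\otimes\cN$ that give an element of
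$W_j(x)$ when placed in position $i$ of an otherwise zero triple. Its
codimension in $\dR^{2k}\otimes\cN$ is at most $r$.

A finite intersection of open dense sets is open and dense. By
Lemma~\ref{lem:masking}, we can thus choose $(\cU_0,u)$ so that all spaces
\begin{equation}
W'_{ij}=\{w\in\cN\mid uw^T\in W_{ij}+\cU_0\otimes\cN\}
\end{equation}
have codimension at most $2r/k$ in $\cN$. By Eq.~\eqref{eq:assume}, their
codimension in $\dR^{2q}$ is less than $q$.

Apply Lemma~\ref{lem:masking} again, now to
$W'_{ij}\subset\dR^{2q}\otimes\dR$ with $p=q$. The bound on the codimension
is zero. We can therefore choose $(\cV_0,v)$ so that $v+\cV_0$ meets every
$W'_{ij}$. For given $i$ and $j$, take $w$ in this intersection, and then take
\begin{equation}
\Delta_i\in W_{ij}\cap(uw^T+\cU_0\otimes\cN).
\end{equation}
Set the other two matrices to zero. The resulting triple lies in
$W_j(x)\cap D(x)$, and $\varphi$ maps it to the $i$th unit vector. This
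proves the claim.

\emph{Condition (ii).} For a fixed pair of frames, the set of points at which
it is good is semialgebraic. Countably many such sets cover $O'$. A
semialgebraic set with empty interior has measure zero, so one of them
contains an open ball. Fix that pair of frames, let $x$ be the center of the
ball, and let $M$ be the intersection of the ball with $x+D(x)$. By
Eq.~\eqref{eq:flat}, condition (ii) holds with $D=D(x)$. This contradicts
Lemma~\ref{lem:obstruction} and proves Eq.~\eqref{eq:core}.

\emph{General sizes.} Let $n,k,\kappa$ be as in Theorem~\ref{thm:par}. We may
assume that $n-k>172\kappa$. Put
\begin{equation}
q=\kappa\left\lfloor\frac{n-k-3\kappa-1}{24\kappa}\right\rfloor
\ge\frac{n-k-28\kappa}{24}.
\end{equation}
Then $(24q+4\kappa+1)+(k-\kappa)\le n$. The matrices
\begin{equation}
\frac{\rho\oplus I_{k-\kappa}\oplus0}{1+k-\kappa},
\qquad\rho\in\cF_{\kappa,q},
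\end{equation}
form an $(n,k)$ instance that is affinely isomorphic to $\cF_{\kappa,q}$.
Equation~\eqref{eq:core}, with $\kappa$ in place of $k$, now gives
Eq.~\eqref{eq:parbound}. \qed

\section{Proof of Theorem~\ref{thm:qutrit}}\label{app:qutrit}

For $d\le2$, the mixed-unitary channels are exactly the unital channels
\cite{LS}. These are described by a positive semidefinite Choi matrix and
linear equations. For $d>3$, the block-diagonal unitaries with a leading
$3\times3$ block generate an affine section of $\cM_d$, which maps linearly
onto $\cM_3$. It remains to treat $d=3$.

The sums of squares form a closed cone among the polynomials of degree at
most four. We can therefore fix $\varepsilon>0$ such that
\begin{equation}
\chi_\varepsilon(y)=\chi(y)+\varepsilon\big(1+\norm y^4/6\big)
\end{equation}
is not a sum of squares. We use this $\varepsilon$ in Eq.~\eqref{eq:witness}.

\emph{Expansion at the identity.} For $y\in\dR^3$, let $[y]$ be the
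antisymmetric matrix with $[y]z=y\times z$. Then $[y]_{32}=y_1$ and
$[y]^2=yy^T-\norm y^2I_3$. Let $A$ be real, symmetric, and traceless, and put
$U=\exp(\sigma[y]+\mi\sigma^2A)$. As $\sigma\to0$,
\begin{equation}
\begin{aligned}
\alpha(U)&=\sigma y_1+O(\sigma^2),\\
s_{il}(U)&=\sigma^2(y_iy_l+2\mi A_{il})+O(\sigma^3)\quad(i<l),\\
Q(U)&=\sigma^2\big(\tfrac12yy^T-\tfrac16\norm y^2I_3+\mi A\big)+O(\sigma^3).
\end{aligned}
\end{equation}
Hence, uniformly for bounded $(\tau,y,A)$,
\begin{equation}
\begin{aligned}
\sigma^{-4}f_{\sigma\tau}(U)={}&\tau^4+\sum_{i<l}y_i^2y_l^2
-4\tau y_1y_2y_3\\
&+\varepsilon\big(\tau^4+\norm y^4/6+\norm A^2\big)\\
&+4\sum_{i<l}A_{il}^2+O(\sigma).
\end{aligned}
\label{eq:expansion}
\end{equation}
The first line on the right is nonnegative, by the inequality of arithmetic
and geometric means.

\emph{Nonnegativity on the whole group.} We first note that $Q(U)=0$ only for
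scalar unitaries. Indeed, it means that $U=cI_3+E$ with $E$ complex
antisymmetric. Such a $3\times3$ matrix $E$ is singular, so $c$ is an
eigenvalue of $U$ and $\abs c=1$. Then $3=\norm U^2=3+\norm E^2$ gives $E=0$.

Suppose that $f_t(U_t)<0$ along a sequence $t\to0$. Since
$\abs{\alpha s_{23}}\le2$, we have $\varepsilon\norm{Q(U_t)}^2\le8t$. By
compactness, $U_t$ approaches the scalar unitaries. The function $f_t$ does
not depend on a global phase, so we may assume that
\begin{equation}
U_t=\exp([y_t]+\mi A_t),\qquad y_t\to0,\quad A_t\to0,
\end{equation}
with $A_t$ real, symmetric, and traceless. Apply Eq.~\eqref{eq:expansion}
with
\begin{equation}
\sigma=\max\{t,\norm{y_t},\norm{A_t}^{1/2}\}
\end{equation}
and $(\tau,y,A)=(t/\sigma,y_t/\sigma,A_t/\sigma^2)$. This gives
$\sigma^{-4}f_t(U_t)\ge\varepsilon/6-O(\sigma)$, a contradiction. Thus
$f_t\ge0$ on all unitaries for all sufficiently small $t$.

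\emph{Applying the obstruction.} Suppose that $\cM_3$ is a spectrahedral
shadow. The Cayley transform
\begin{equation}
R(x)=(I_3+[x])(I_3-[x])^{-1}
\end{equation}
is a rational diffeomorphism from $\dR^3$ onto an open subset of $\SO(3)$.
Apply Lemma~\ref{lem:obstruction} with $r=0$ and $\gamma(x)=J(R(x))$. Take
$M=O'$, $D=\dR^3$, $S'=\cM_3$, and let $\varphi$ be the identity. All
$W_j(x)$ equal $\dR^3$, so (ii) holds.

For $x_0\in O'$, define an affine function by
\begin{equation}
\ell_t(J(U))=f_t\big(R(x_0)^{-1}U\big).
\end{equation}
For small $t$, these functions form a bounded family and are nonnegative on
$\cM_3$. There is an invertible matrix $P$ such that
\begin{equation}
R(x_0)^{-1}R(x_0+z)=\exp\big([Pz+O(\norm z^2)]\big).
\end{equation}
Equation~\eqref{eq:expansion} with $\sigma=t$, $\tau=1$, and $A=0$ now gives
Eq.~\eqref{eq:limit} with $h(z)=\chi_\varepsilon(Pz)$, which is not a sum of
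squares. So (i) holds as well, contradicting Lemma~\ref{lem:obstruction}.
\qed

\end{document}
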